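# Gradient Descent Temporal Difference-difference Learning Converges up to a Sharp Regularization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference methods remain stable off-policy, but they learn slowly. Gradient-DD, proposed by Zhu and Murray, modifies the GTD2 algorithm by penalizing changes in the value estimate. Its known convergence theorem assumes bounded increments of the iterates, two non-singular matrices, and a constant regularization parameter. In this paper we remove the first assumption, reduce the second to the existence of a TD fixed point, and determine exactly how far the third can be relaxed. With Robbins–Monro step sizes $\alpha_n$, the regularization parameter may grow as fast as $\theta_c/\alpha_n$. Here $\theta_c^{-4/3}$ is the spectral radius of the matrix $(d_j|\phi_i^\top\phi_j|^{4/3})$, formed from the feature vectors $\phi_i$ and their sampling probabilities $d_i$. In every non-singular problem with at least two weights and noisy rewards, any larger constant makes the weights almost surely unbounded for some polynomial Robbins–Monro schedule. For $m$ uniformly sampled tabular states, $\theta_c=m^{3/4}$.

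## 1 Introduction

In off-policy learning, the data come from one policy while the values of another are estimated. Combined with function approximation, this mismatch can make temporal difference (TD) learning diverge [1]. The gradient-based algorithms GTD and GTD2 [2, 3] restore convergence at a cost per step that is linear in the number of weights, though they are often slow.

Zhu and Murray [4] added to the GTD2 objective a penalty, with weight $\kappa$, on the distance to the previous value estimate. They proved that the resulting algorithm, Gradient-DD, converges with probability 1. Their theorem leaves three questions.

- It assumes that the increments of the iterates are bounded. This is a property of the output and cannot be checked in advance.
- It assumes non-singular mean matrices. This excludes Baird's counterexample, on which the algorithm was tested.
- It keeps $\kappa$ constant. The penalty then enters with the vanishing coefficient $\kappa\alpha_n$, and the limiting dynamics are those of GTD2.

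In this work we answer all three. We prove convergence without any assumption on the iterates, whenever a TD fixed point exists, for parameters $\kappa_n$ as large as $\theta_c/\alpha_n$. At this scale the penalty survives in the limit as a preconditioner. We then prove that the explicit constant $\theta_c$ is optimal for each non-degenerate problem. The threshold is set by a moment of order $4/3$, so it lies beyond the range in which the difference term is mean-square stable.

### 1.1 Related Work

The closest result is Theorem 1 of [4], and we know of no later improvement of it. Deb and Bhatnagar [5] prove convergence of gradient TD methods with scalar heavy-ball momentum. The difference term of Gradient-DD is instead a momentum with a random matrix coefficient. Devraj, Bušić and Meyn [6] study such recursions under a mean-square stability condition, which here would read $\kappa_n\alpha_n<\Theta(2)$ in the notation of Section 3. Our threshold is $\Theta(4/3)$.

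Without the difference term, GTD with traces converges under Markovian sampling and non-singularity [7]. Singular problems have been treated by constraining or regularizing the algorithm [8, 9], for on-policy TD [10], and for linear consensus recursions [11]. We keep the independent sampling of [3, 4] and obtain convergence to a single point without projection or bias.

Random linear recursions generate power-law tails [12, 13], a fact that has been applied to stochastic optimization [14]. Nguyen et al. [15] show that noise with a finite $q$-th moment is tolerated when $\sum\alpha_n^q<\infty$. In Gradient-DD the heavy tails multiply a vanishing auxiliary variable, and the relevant series turns out to be $\sum\alpha_n^{3q/2}$.

Our proofs adapt the shifted iterate of heavy-ball analyses [16], the rescaling idea of Borkar and Meyn [17], power-type Lyapunov functions [15], and the exponential change of measure behind [12, 13]. We do not claim the scaling $\kappa_n\propto1/\alpha_n$ as new. To our recollection, an earlier version of [4] gave the difference term its own coefficient and examined the mean dynamics.

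## 2 Gradient methods for off-policy temporal difference learning

### 2.1 Problem definition and background

As in [4], the Markov decision process has finitely many states and actions, and values are approximated by $w^\top x(s)$ with $w\in\mathbb R^p$. At step $n\ge1$ the learner receives an independent sample consisting of a feature vector $x_n$, a reward $r_n$, and the feature vector $x_n'$ of the successor state. With discount factor $\gamma$, put
$$y_n=x_n-\gamma x_n',\quad H_n=x_nx_n^\top,\quad A=\mathrm E[x_ny_n^\top],\quad C=\mathrm E[H_n],\quad b=\mathrm E[r_nx_n].$$
The TD fixed points, which solve the projected Bellman equation, are the solutions of $Aw=b$.

Let $\phi_1,\dots,\phi_m$ be the values of $x_n$, not all zero, and let $d_1,\dots,d_m>0$ be their probabilities. We call a possible value of $(x_n,y_n)$ a *transition*. We use only that there are finitely many transitions, so $r_n$ and $y_n$ may include an importance sampling ratio. Euclidean and operator norms are written $|\cdot|$ and $\|\cdot\|$.

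### 2.2 Gradient temporal difference-difference learning

From arbitrary deterministic initial values, Gradient-DD performs the updates
$$\begin{aligned}\eta_{n+1}&=\eta_n+\alpha_n(r_n-y_n^\top w_n-x_n^\top\eta_n)x_n,\\ w_{n+1}&=w_n-\kappa_n\alpha_nH_n(w_n-w_{n-1})+\alpha_ny_nx_n^\top\eta_n.\end{aligned}\tag{1}$$
GTD2 with a shared step size is the case $\kappa_n=0$. Theorem 1 of [4] asserts that $w_n\to A^{-1}b$ with probability 1 under the following conditions:

- (A0) $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$.
- (A1) The samples are i.i.d. with bounded second moments.
- (A2) $A$ and $C$ are non-singular.
- (A3) The supremum of the increments of $(\eta_n,w_n)$ is bounded in probability.
- (A4) $\kappa_n$ is a non-negative constant.

## 3 Gradient-DD learning with growing regularization

Write $\theta_n=\kappa_n\alpha_n$ and $u_n=w_n-w_{n-1}$. The second update in Eqn. (1) becomes
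$$u_{n+1}=-\theta_nH_nu_n+v_n,\qquad v_n=\alpha_ny_nx_n^\top\eta_n.\tag{2}$$
When $\theta_n\to\theta$, the change of variables in Section A.1 exhibits the mean dynamics
$$\dot\eta=b-Aw-C\eta,\qquad \dot w=(I+\theta C)^{-1}A^\top\eta.\tag{3}$$
Thus $\theta>0$ gives a damped natural-gradient preconditioner without any matrix inversion, in line with the trust region motivation of [4] and the matrix momentum principle of [6]. A constant $\kappa$ gives $\theta=0$.

The price is that a run of correlated features can amplify $u_n$. To measure this, define for $q>0$
$$S_q=\big(d_j|\phi_i^\top\phi_j|^q\big)_{i,j\le m},\qquad \Theta(q)=\lambda(q)^{-1/q},\qquad\theta_c=\Theta(4/3),\tag{4}$$
where $\lambda(q)$ is the spectral radius of $S_q$. The function $\Theta$ is continuous. It is strictly decreasing unless all features agree up to sign, in which case it is constant (Lemma 2). The Cauchy–Schwarz inequality gives the simple bound $\theta_c\ge(\mathrm E|x_1|^{8/3})^{-3/4}$.

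## 4 Convergence Analysis

**Theorem 1.** *Consider the updates (1) with deterministic $\alpha_n>0$ and $\kappa_n\ge0$, and fix $q\in(1,4/3]$. Suppose that*

- *(B0) $\sum\alpha_n=\infty$ and $\sum\alpha_n^{3q/2}<\infty$, with $\alpha_n$ non-increasing if $q<4/3$;*
- *(B1) $(x_n,y_n,r_n)$ is i.i.d., there are finitely many transitions, and $\mathrm Er_n^2<\infty$;*
- *(B2) $Aw=b$ has a solution;*
- *(B3) $\kappa_n\alpha_n\to\theta<\Theta(1)$, and $\kappa_n\alpha_n\le\Theta(q)$ for all large $n$.*

*Then with probability 1, $w_n$ converges to a solution of $Aw=b$.*

*Proof sketch.* We add to $w_n$ the expected displacement still to come from its momentum. This gives a stable linear recursion perturbed by $u_n$. We control the perturbation by a potential that sums a truncated power of all future free increments. The potential is $O(|u|^q)$ even when $\theta_n=\Theta(q)$. The result is a supermartingale near the solution, and linearity makes the conclusion global. The full proof is in Section A.1.

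For $q=4/3$, conditions (A0), (A1), (A2) and (A4) imply (B0)–(B3) with $\theta=0$. Theorem 1 therefore contains the theorem of [4] and shows that (A3) is unnecessary. The requirement $\theta<\Theta(1)$ follows from the rest of (B3) unless all features agree up to sign. If $A$ is singular, the limit may be random.

The next theorem shows that the range in (B3) cannot be enlarged.

**Theorem 2.** *Consider the updates (1) with $\kappa_n=\theta/\alpha_n$, $\theta\ge0$. Suppose that (B1) holds, that $p\ge2$, and that $A$ and $\Gamma=\mathrm E[\operatorname{Var}(r_n\mid x_n,y_n)H_n]$ are non-singular.*

*(i) Let $\alpha_n=\alpha(n+n_*)^{-a}$ with $\alpha>0$, $n_*\ge0$ and $\frac12<a<\frac23$. Then with probability 1,*
$$w_n\to A^{-1}b\quad\text{if }\theta<\Theta\big(\tfrac2{3a}\big),\qquad\qquad\sup_n|w_n|=\infty\quad\text{if }\theta\ge\Theta\big(\tfrac2{3a}\big).$$

*(ii) The weights converge with probability 1 for every step-size sequence satisfying (A0) if and only if $\theta\le\theta_c$.*

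*Proof sketch.* Take first $\Theta(q)\le\theta<\Theta(1)$. Reward noise keeps $\eta_n$ at least of order $\alpha_n^{1/2}$ with probability bounded below, so the input $v_n$ is at least of order $\alpha_n^{3/2}$. A run of features amplifies it to a prescribed size with probability at least of order $\alpha_n^{3q/2}$. A coupling of two trajectories shows that the other inputs cannot always cancel such a burst. For $q=2/(3a)$, bursts occur infinitely often. Larger $\theta$ is treated with a weaker bound on $\eta_n$ and a smaller $q$. The full proof is in Section A.2.

The exponent $4/3$ arises because $\sum\alpha_n^{3q/2}$ is the series in (A0) exactly when $q=4/3$.

## 5 Study of Examples

We evaluate the results analytically for the three tasks of [4], with independent sampling.

### 5.1 Random walk task

For tabular features, $S_q$ is diagonal and $\Theta(q)=(\max_id_i)^{-1/q}$. Suppose $m\ge2$ states are sampled uniformly. The map $u\mapsto-\theta H_nu$ contracts pathwise for $\theta<1$, in mean square for $\theta<m^{1/2}$, and in mean for $\theta<m$. None of these is the threshold, which is
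$$\theta_c=m^{3/4}.$$
With noisy rewards and $\alpha_n\propto n^{-a}$, $\frac12<a<\frac23$, the algorithm converges exactly when $\theta<m^{3a/2}$.

### 5.2 Boyan-chain task

The features are probability vectors, and each coordinate sums to at most 4 over the states. If the $4p-4$ non-terminal states are sampled uniformly, each row of $S_{4/3}$ has sum at most $\sum_jd_j\phi_i^\top\phi_j\le1/(p-1)$. Hence $\theta_c\ge(p-1)^{3/4}$.

### 5.3 Baird's off-policy counterexample

There are more weights than states, so (A2) fails. The rewards vanish, so (B2) holds. With importance sampling, $A=X^\top D(I-\gamma P_\pi)X$, where $X$ is the feature matrix, $D=\operatorname{diag}(d_i)$, and $P_\pi$ is the target transition matrix. Since $X$ has full row rank and $\gamma<1$, $Aw=0$ implies $Xw=0$. Under (B0) and (B3), the weights therefore converge and the estimated values tend to the true values.

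## 6 Conclusion and discussion

Gradient-DD needs neither bounded increments nor non-singular matrices in order to converge. Its regularization parameter can grow like $\theta_c/\alpha_n$, and for non-degenerate problems $\theta_c$ is the largest constant that works for all Robbins–Monro step sizes.

Some questions remain. For $\alpha_n\propto n^{-a}$ with $\frac23\le a\le1$, Theorem 1 gives convergence for all $\theta<\Theta(1)$, but we have not proved that this range is optimal for those particular schedules. Theorem 2 uses noise in the rewards, so problems with deterministic rewards may tolerate more regularization. Finally, Markovian sampling would correlate $H_{n+1}$ with $v_n$ and change Eqn. (3) when $\theta>0$. That case needs a separate analysis.

## A Appendix

Let $\mathcal F_n$ be generated by the samples before step $n$, and let $\mathrm E_n$ and $\mathrm P_n$ denote conditioning on it. The letters $c$ and $K$ denote positive deterministic constants that do not depend on the time index and may change from line to line. Put $\Psi_k=H_k\cdots H_1$ and $\Psi_0=I$. Lemmas 2–5 are proved in Section A.3.

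### A.1 Proof of Theorem 1

We first record the classical martingale results that we use.

**Lemma 1.** *Let $Y_n\ge0$ be adapted to a filtration $(\mathcal G_n)$.*

*(a) (Doob, Ville) If $Y_n$ is a supermartingale, it converges a.s., and $\mathrm P(\sup_n Y_n\ge t)\le\mathrm EY_0/t$.*

*(b) ([18]) If $\mathrm E[Y_{n+1}|\mathcal G_n]\le(1+a_n)Y_n+a_n$ for summable constants $a_n\ge0$, then $Y_n$ converges a.s.*

*(c) (Lévy; see [19]) If $Y_n\le1$, then a.s. $\sum Y_n$ and $\sum\mathrm E[Y_{n+1}|\mathcal G_n]$ are both finite or both infinite.*

Put $\nu=3q-2$, so that $q<\nu\le2$ and $1+\nu/2=3q/2$. Put $\bar\theta=\min\{\Theta(q),(\theta+\Theta(1))/2\}$ and $T_k=\bar\theta^k\|\Psi_k\|$. Since $\bar\theta<\Theta(1)$, Lemma 2(a) gives $\sum_k\mathrm ET_k<\infty$. We consider $n\ge n_0$, where $n_0$ is so large that $\theta_n\le\bar\theta$ and $\alpha_n\le1$. Fix $w^*$ with $Aw^*=b$ and let $\delta_n^*=r_n-y_n^\top w^*$, so that $\mathrm E[\delta_n^*x_n]=0$.

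**Step 1: a change of variables.** Define
$$P_n=I+\sum_{k\ge1}(-1)^k\theta_n\cdots\theta_{n+k-1}C^k.$$
The series is dominated by $\bar\theta^k\|C^k\|=\bar\theta^k\|\mathrm E\Psi_k\|\le\mathrm ET_k$. Hence $P_n\to P=(I+\theta C)^{-1}$, and $I-P_n=\theta_nP_{n+1}C$.

Let $e_n=w_{n-1}-w^*+P_nu_n$. Then $w_n-w^*=e_n+(I-P_n)u_n$, and Eqn. (2) gives
$$e_{n+1}-e_n=P_{n+1}(u_{n+1}+\theta_nCu_n)=P_{n+1}v_n-\theta_nP_{n+1}(H_n-C)u_n.$$
Thus $\rho_n=(\eta_n,e_n)$ satisfies
$$\rho_{n+1}=(I+\alpha_nG_n)\rho_n+D_n,\qquad G_n=\begin{pmatrix}-C&-A\\P_{n+1}A^\top&0\end{pmatrix},\tag{A.1}$$
where $D_n=D_n'+D_n''$ and
$$D_n'=\alpha_n\begin{pmatrix}\delta_n^*x_n-(x_ny_n^\top-A)e_n-(H_n-C)\eta_n\\P_{n+1}(y_nx_n^\top-A^\top)\eta_n\end{pmatrix},\qquad D_n''=-\begin{pmatrix}\alpha_nx_ny_n^\top(I-P_n)u_n\\\theta_nP_{n+1}(H_n-C)u_n\end{pmatrix}.$$
On the event $\Omega_n=\{|\rho_n|\le1,\ |u_n|\le1\}$ we have
$$\mathrm E_nD_n'=0,\quad\mathrm E_n|D_n'|^2\le K\alpha_n^2,\quad|D_n''|\le K|u_n|,\quad|\mathrm E_nD_n''|\le K\alpha_n|u_n|.\tag{A.2}$$

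**Step 2: stable and neutral coordinates.** If $C\eta=0$, then $x_n^\top\eta=0$ a.s. So every $G_n$ vanishes on $\mathcal N=\ker C\times\ker A$. Let $J$ be the orthogonal projection onto $\mathcal N^\perp=\operatorname{ran}C\times\operatorname{ran}A^\top$, and put $\zeta_n=J\rho_n$. Then
$$\zeta_{n+1}=(I+\alpha_nJG_n)\zeta_n+JD_n,\qquad|v_n|\le K\alpha_n|\zeta_n|.$$

Let $G=\lim G_n$. On $\mathcal N^\perp$, the map $JG$ sends $(\eta,e)$ to $(-C\eta-Ae,\ \tilde PA^\top\eta)$. Here $\tilde P$, the compression of $P$ to $\operatorname{ran}A^\top$, is positive definite. A complex eigenvector $(\eta,e)$ with eigenvalue $z$ satisfies
$$\operatorname{Re}z\,\big(|\eta|^2+\bar e^\top\tilde P^{-1}e\big)=-\bar\eta^\top C\eta.$$
If $\eta=0$, then $Ae=0$ and so $e=0$. Hence $\eta\ne0$ and $\operatorname{Re}z<0$. By Lyapunov's theorem there is an inner product on $\mathcal N^\perp$ such that, after enlarging $n_0$,
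$$\langle\zeta,JG_n\zeta\rangle_*\le-c|\zeta|_*^2,\qquad|(I+\alpha_nJG_n)\zeta|_*\le(1-c\alpha_n)|\zeta|_*.\tag{A.3}$$

Let $\Phi_{k,n}=(I+\alpha_{k-1}G_{k-1})\cdots(I+\alpha_nG_n)$. Since $G_k=G_kJ$, Eqn. (A.3) gives
$$\sum_{k\ge n}\|\Phi_{k+1,n}-\Phi_{k,n}\|\le K\sum_{k\ge n}\alpha_k\prod_{j=n}^{k-1}(1-c\alpha_j)\le K.$$
So $L_n=\lim_k\Phi_{k,n}$ exists and is bounded in $n$. It is the identity on $\mathcal N$, and $L_n=L_{n+1}(I+\alpha_nG_n)$. For $\chi_n=L_n\rho_n$ it follows that
$$\chi_{n+1}=\chi_n+L_{n+1}D_n,\qquad\rho_n=\chi_n+(I-L_n)\zeta_n.\tag{A.4}$$

**Step 3: drift of these coordinates.** Let $\sigma_n=\sqrt{\alpha_n}$ if $q<4/3$. If $q=4/3$, let $\sigma_n=0$ and read $\sigma_n^{\nu-2}$ as 1. In both cases $\sigma_n$ is non-increasing. Put $t_n=(\sigma_n^2+|\zeta_n|_*^2)^{1/2}$.

The function $\zeta\mapsto(\sigma_n^2+|\zeta|_*^2)^{\nu/2}$ has Hessian at most $\nu\sigma_n^{\nu-2}$. It is also the restriction to a hyperplane of the $\nu$-th power of a Euclidean norm, so its gradient is $(\nu-1)$-Hölder uniformly in $\sigma_n$. Its first-order Taylor remainder at an increment $z=z'+z''$ is therefore at most
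$$K\min\{\sigma_n^{\nu-2}|z|^2,|z|^\nu\}\le K\big(\sigma_n^{\nu-2}|z'|^2+|z''|^\nu\big),$$
where we used $|z|\le2\max\{|z'|,|z''|\}$. Take $z'=\alpha_nJG_n\zeta_n+JD_n'$ and $z''=JD_n''$. By Eqns. (A.2) and (A.3), on $\Omega_n$,
$$\mathrm E_nt_{n+1}^\nu\le t_n^\nu-c\alpha_nt_n^{\nu-2}|\zeta_n|_*^2+K\alpha_nt_n^{\nu-1}|u_n|+K\alpha_n^{3q/2}+K|u_n|^\nu.$$
Here $t_n^{\nu-2}|\zeta_n|_*^2\ge t_n^\nu-\sigma_n^\nu$. Young's inequality gives $t_n^{\nu-1}|u_n|\le\varepsilon t_n^\nu+K_\varepsilon|u_n|^\nu$ for every $\varepsilon>0$.

Eqns. (A.2) and (A.4) also give $\mathrm E_n|\chi_{n+1}|^2\le|\chi_n|^2+K(\alpha_n^2+|u_n|^2)$ on $\Omega_n$. So there are $c_1,K_1>0$ such that $X_n=t_n^\nu+|\chi_n|^2$ satisfies, on $\Omega_n$,
$$\mathrm E_nX_{n+1}\le X_n-3c_1\alpha_nt_n^\nu+K_1|u_n|^\nu+K\alpha_n^{3q/2}.\tag{A.5}$$

**Step 4: two potentials for the increments.** For $u\in\mathbb R^p$ define
$$U(u)=\sum_{k\ge0}\mathrm E\min\{|\bar\theta^k\Psi_ku|^\nu,1\},\qquad\hat U_n(u)=\sum_{k\ge0}\alpha_{n+k}^{(\nu-1)/2}\,\mathrm E|\bar\theta^k\Psi_ku|.$$
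The second is a norm, and $\hat U_n(u)\le\beta_n|u|$ with $\beta_n=\sum_k\alpha_{n+k}^{(\nu-1)/2}\mathrm ET_k$. Minkowski's inequality and (B0) give $\sum_n\beta_n^{3q/(\nu-1)}<\infty$.

To bound the first, let $l=|u|+|v|>0$ and $f(t)=\min\{t^\nu,t\}$. On $[0,s]$, the function $\min\{t^\nu,1\}$ has Lipschitz constant $\nu\min\{s,1\}^{\nu-1}$. So the $k$-th terms of $U(u+v)$ and $U(u)$ differ by at most $\nu(|v|/l)\,\mathrm Ef(lT_k)$. By Lemma 2(c),
$$\sum_k\mathrm Ef(lT_k)=\int_0^\infty f'(t)\sum_k\mathrm P(T_k>t/l)\,dt\le Kl^q\int_0^\infty f'(t)t^{-q}dt.$$
The last integral is finite because $1<q<\nu$. Hence
$$U(v)\le K|v|^q,\qquad|U(u+v)-U(u)|\le K|v|(|u|+|v|)^{q-1}.\tag{A.6}$$

Since the $H_k$ are i.i.d. and $\theta_n\le\bar\theta$, shifting the index in each series gives
$$\mathrm EU(-\theta_nH_nu)\le U(u)-\min\{|u|^\nu,1\},\qquad\mathrm E\hat U_{n+1}(-\theta_nH_nu)\le\hat U_n(u)-\alpha_n^{(\nu-1)/2}|u|.$$
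Now add the input $v_n$, which satisfies $|v_n|\le K\alpha_nt_n$. By Eqn. (A.6) and Lemma 3, for all $\varepsilon,\varepsilon'>0$ we have on $\Omega_n$
$$\begin{aligned}\mathrm E_nU(u_{n+1})&\le U(u_n)-|u_n|^\nu+\varepsilon\alpha_nt_n^\nu+K_\varepsilon\big(\alpha_n^{3q/2}+\alpha_n^{(\nu-1)/2}|u_n|\big),\\ \mathrm E_n\hat U_{n+1}(u_{n+1})&\le\hat U_n(u_n)-\alpha_n^{(\nu-1)/2}|u_n|+\varepsilon'\alpha_nt_n^\nu+K_{\varepsilon'}\big(\alpha_n^{3q/2}+\beta_{n+1}^{3q/(\nu-1)}\big).\end{aligned}$$
Choose in turn $\varepsilon=c_1/(K_1+1)$, $K_2=(K_1+1)K_\varepsilon$ and $\varepsilon'=c_1/K_2$. Set
$$W_n=X_n+(K_1+1)U(u_n)+K_2\hat U_n(u_n).$$
Combining the two bounds with Eqn. (A.5) gives summable constants $a_n\ge0$ such that
$$\mathrm E_nW_{n+1}\le W_n-c_1\alpha_nt_n^\nu-|u_n|^\nu+a_n\quad\text{on }\Omega_n.\tag{A.7}$$

**Step 5: local convergence.** Fix $n_1\ge n_0$, and let $\tau$ be the first $n\ge n_1$ at which $\Omega_n$ fails. By Eqn. (A.7),
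$$W_{n\wedge\tau}+\sum_{n_1\le k<n\wedge\tau}\big(c_1\alpha_kt_k^\nu+|u_k|^\nu\big)+\sum_{k\ge n\wedge\tau}a_k$$
is a non-negative supermartingale. It is integrable because the iterates are square integrable. Outside $\Omega_n$ we have $W_n\ge c_0$ for a constant $c_0>0$, by Eqn. (A.4) and $U(u)\ge\min\{|u|^\nu,1\}$. Lemma 1(a) gives
$$\mathrm P(\tau<\infty)\le c_0^{-1}\Big(\mathrm EW_{n_1}+\sum_{k\ge n_1}a_k\Big).\tag{A.8}$$

The supermartingale property also gives $\mathrm E\sum_{n_1\le k<\tau}(\alpha_k^2+|u_k|^2)<\infty$. By Eqns. (A.2) and (A.4), $\chi_{n\wedge\tau}$ is then an $L^2$-bounded martingale plus an absolutely convergent series. Hence it converges a.s.

On $\{\tau=\infty\}$, almost surely, $W_n$ converges, $u_n\to0$, and $\sum\alpha_nt_n^\nu<\infty$. Both potentials tend to zero, so $t_n$ converges. Its limit is 0 because $\sum\alpha_n=\infty$. By Eqn. (A.4), $\rho_n$ converges to a point of $\mathcal N$. Therefore $w_n$ converges to a point of $w^*+\ker A$ on $\{\tau=\infty\}$.

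**Step 6: global convergence.** For $R\ge1$, the variables $(\rho_n/R,u_n/R)$ satisfy Eqns. (2) and (A.1) with $\delta_n^*/R$ in place of $\delta_n^*$. The noise $\delta_n^*$ entered our estimates only through $\mathrm E[\delta_n^*x_n]=0$ and an upper bound on its second moment. So Step 5 applies to the rescaled variables with the same $n_0$, $c_0$ and $a_n$.

As $R\to\infty$, the corresponding $\mathrm EW_{n_1}$ tends to $\sigma_{n_1}^\nu$. By Eqn. (A.8), the conclusion of the theorem fails with probability at most $c_0^{-1}(\sigma_{n_1}^\nu+\sum_{k\ge n_1}a_k)$. Letting $n_1\to\infty$ completes the proof. ∎

### A.2 Proof of Theorem 2

Since $A$ is non-singular, the features span $\mathbb R^p$. Thus $C$ is positive definite and, as $p\ge2$, $\Theta$ is strictly decreasing.

If $\theta<\Theta(2/(3a))$, continuity gives $q\in(2/(3a),4/3)$ with $\theta\le\Theta(q)$, and Theorem 1 proves convergence. In (ii), sufficiency is Theorem 1 with $q=4/3$. Necessity follows from (i) with $a$ slightly above $1/2$. It remains to prove unboundedness in (i), so let $\theta\ge\Theta(2/(3a))$.

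**Step 1: choice of exponents.** We choose $q>0$ and $s\in[0,1]$ such that
$$\theta\ge\Theta(q),\qquad\theta<\Theta(s)\ \text{ if }s>0,\qquad aq\,\frac{2+s}{1+s}\le1.\tag{A.9}$$
If $\theta<\Theta(1)$, take $q=2/(3a)$ and $s=1$. Otherwise $q_0=\inf\{q>0:\Theta(q)\le\theta\}$ lies in $[0,1]$, so $q_0(2+q_0)/(1+q_0)\le3/2<1/a$. Take $q$ slightly above $q_0$. Take $s$ slightly below $q_0$ if $q_0>0$, and $s=0$ otherwise.

**Step 2: the pair $(\eta_n,w_n)$ is unbounded.** Fix an integer $M\ge1$, and take $g$, $K_0$ and $\Lambda_n$ from Lemma 4. Apply Lemma 5 to this $g$, using a large constant window if $s=0$. We obtain windows $N_n=o(n)$ and levels $h_n\asymp\alpha_n^{1/(1+s)}$ such that, for large $n$,
$$K_0\alpha_n\le h_n\le1,\qquad\mathrm P_{n-N_n}(B_n)\ge c,\quad\text{where }B_n=\{|g^\top\eta_n|\ge h_n\}.$$
Eqn. (A.9) gives $(\alpha_nh_n)^q\ge c/n$.

Starting from a large $n_1$, define $n_{i+1}=n_i+\Lambda_{n_i}$. Let $E_i\in\mathcal F_{n_{i+1}}$ be the event that $|\eta_n|+|w_n|>M$ for some $n\in[n_i,n_{i+1}]$. Lemma 4 gives
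$$\mathrm P_{n_i}(E_i)\ge c\,\mathbf 1_{B_{n_i}}/n_i.\tag{A.10}$$

Let $Y_k$ be the sum of $\mathbf 1_{B_{n_i}}/n_i$ over $n_i\in[3\cdot2^{k-1},2^{k+1})$. It is $\mathcal F_{2^{k+1}}$-measurable and at most 1. For large $k$, the sum has at least $c2^k/k$ terms, and each has $n_i-N_{n_i}\ge2^k$. Hence $\mathrm E_{2^k}Y_k\ge c/k$, and Lemma 1(c) gives $\sum Y_k=\infty$ a.s.

By Eqn. (A.10) and Lemma 1(c) again, infinitely many $E_i$ occur. Since $M$ is arbitrary, $\sup_n(|\eta_n|+|w_n|)=\infty$ a.s.

**Step 3: $w_n$ is unbounded.** Let $\tau$ be the first time that $|w_n|>M$. Choose $R$ such that $\eta^\top(b-Aw-C\eta)\le0$ whenever $|\eta|\ge R$ and $|w|\le M$. The function $F(\eta)=(|\eta|-R)_+^2$ has a Lipschitz gradient. This gradient is a non-negative multiple of $\eta$ and vanishes for $|\eta|\le R$. Hence, on $\{n<\tau\}$,
$$\mathrm E_nF(\eta_{n+1})\le F(\eta_n)+K\alpha_n^2(1+F(\eta_n)).$$
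By Lemma 1(b), $\eta_n$ is a.s. bounded on $\{\tau=\infty\}$. Step 2 now forces $\mathrm P(\tau=\infty)=0$ for every $M$. ∎

### A.3 Four Lemmas

Join $i$ and $j$ when $\phi_i^\top\phi_j\ne0$, and call the connected components *classes*. Features in different classes are orthogonal.

**Lemma 2.** *Let $q>0$.*

*(a) $\mathrm E\|\Psi_k\|^q\le K\Theta(q)^{-qk}$.*

*(b) $\Theta$ is continuous. It is constant if all features agree up to sign, and strictly decreasing otherwise.*

*(c) Let $q\ge1$, $0<\bar\theta\le\Theta(q)$ and $\bar\theta<\Theta(1)$. Then $T_k=\bar\theta^k\|\Psi_k\|$ satisfies $\sum_{k\ge0}\mathrm P(T_k>t)\le Kt^{-q}$ for all $t>0$.*

*(d) Suppose the features do not all agree up to sign. There is a class $\mathcal I$ of non-zero features with the following property. Let $x_0=\phi_i$ with $i\in\mathcal I$, and put $\mu_k=\Theta(q)^k\prod_{l=0}^{k-1}|x_l^\top x_{l+1}|$. For each $t\ge1$, with probability at least $ct^{-q}$ there is $k\le K(1+\log t)$ such that $\mu_k\ge t$ and $\sum_{l=1}^kl/\mu_l\le K$. The constants do not depend on $t$.*

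*Proof.* The matrix $S_q$ is block diagonal along the classes. Each block is irreducible, except for the zero block of a zero feature. Concatenating Perron vectors gives a vector $f>0$ with $S_qf\le\lambda(q)f$, with equality on some class $\mathcal I$ of non-zero features. Write $f(\phi_i)=f_i$. For any starting feature $x_0$, the process $\mu_k^qf(x_k)$ is then a non-negative supermartingale. Since
$$\|\Psi_k\|=|x_1||x_k|\prod_{l=1}^{k-1}|x_l^\top x_{l+1}|\qquad(k\ge1),$$
conditioning on $x_1$ proves (a).

For (c), first let $t\ge1$, and let $\tau$ be the first $k$ with $T_k>t$. The same supermartingale and Lemma 1(a) give $\mathrm P(\tau<\infty)\le Kt^{-q}$. The features are bounded, so $T_\tau\le Kt$. Submultiplicativity of the norm and independence of the samples after $\tau$ give
$$\sum_k\mathrm P(T_k>t)\le\mathrm P(\tau<\infty)\sum_l\mathrm P(T_l>1/K)\le Kt^{-q}\sum_l\mathrm ET_l.$$
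The last sum is finite by (a) with exponent 1. For $t<1$, Markov's inequality gives the bound $Kt^{-1}\le Kt^{-q}$.

For (d), consider the irreducible chain on $\mathcal I$ with transition probabilities $Q_{ij}=(S_q)_{ij}f_j/(\lambda(q)f_i)$ and stationary law $\pi$. The terms involving $f$ cancel by stationarity, so
$$q\sum_{i,j}\pi_iQ_{ij}\log\big(\Theta(q)|\phi_i^\top\phi_j|\big)=\sum_{i,j}\pi_iQ_{ij}\log\frac{Q_{ij}}{d_j}.$$
The right side is an average of relative entropies. If it vanished, every row of $Q$ would equal $d$. Then $\mathcal I$ would contain all features, and $|\phi_i^\top\phi_j|^q=\lambda(q)f_i/f_j$. Symmetry would make $f$ constant, and equality in the Cauchy–Schwarz inequality would make all features agree up to sign. So the right side is positive.

By the ergodic theorem, from any starting state the event $\{\mu_k\ge ce^{ck}\text{ for all }k\}$ has $Q$-probability at least $1/2$, for a suitable $c$. Stop at the first $k$ with $\mu_k\ge t$. On this event, $k\le K(1+\log t)$ and $\sum_{l\le k}l/\mu_l\le K$. Moreover $\mu_k\le Kt$, so the original probability of each stopped path is its $Q$-probability times
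$$\mu_k^{-q}f(x_0)/f(x_k)\ge ct^{-q}.$$
This proves (d).

In (b), continuity follows from continuity of the spectral radius. If all features are $\pm\phi$, then $\Theta\equiv|\phi|^{-2}$. Otherwise let $q'>q$. The supermartingale for $q'$ and the change of measure for $q$ give
$$K\big(\Theta(q)/\Theta(q')\big)^{q'k}\ge\mathrm E\mu_k^{q'}\ge c\,\mathrm E_Q\mu_k^{q'-q}\ge ce^{ck}.$$
Hence $\Theta(q)>\Theta(q')$. ∎

**Lemma 3.** *Let $q\in(1,4/3]$, $\nu=3q-2$ and $\varepsilon>0$. There is $K_\varepsilon$ such that, for all $\alpha>0$ and $t,z,\beta\ge0$,*
$$\begin{aligned}\alpha t(z+\alpha t)^{q-1}&\le\varepsilon\alpha t^\nu+K_\varepsilon\big(\alpha^{3q/2}+\alpha^{(\nu-1)/2}z\big),\\ \alpha\beta t&\le\varepsilon\alpha t^\nu+K_\varepsilon\big(\alpha^{3q/2}+\beta^{3q/(\nu-1)}\big).\end{aligned}$$

*Proof.* The first left side is at most $(\alpha t)^q+\alpha tz^{q-1}$. We have $(\alpha t)^q=\alpha t^\nu(\alpha/t^2)^{q-1}$. For large $R$, this is at most $\frac\varepsilon2\alpha t^\nu$ when $t\ge R\sqrt\alpha$. Otherwise $(\alpha t)^q\le R^q\alpha^{3q/2}$.

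Since $\nu-1=3(q-1)$, Young's inequality gives $\alpha tz^{q-1}\le\frac\varepsilon2\alpha t^\nu+K_\varepsilon\alpha z^{\nu/3}$. The term $\alpha z^{\nu/3}$ is at most $\alpha^{3q/2}$ if $z\le\alpha^{3/2}$, and at most $\alpha^{(\nu-1)/2}z$ otherwise.

For the second inequality, use $\alpha\beta t\le\varepsilon\alpha t^\nu+K_\varepsilon\alpha\beta^{\nu/(\nu-1)}$. Then apply Young's inequality to the last product with the conjugate exponents $3q/2$ and $3q/\nu$. ∎

The last two lemmas assume the hypotheses and step sizes of Theorem 2(i).

**Lemma 4.** *Let $q>0$ and $\theta\ge\Theta(q)$. There is a unit vector $g$ such that for each $M\ge1$ there are $K_0,c>0$ with the following property. Put $\Lambda_n=\lceil K_0\log n\rceil$. For all large $n$ and all $h\in[K_0\alpha_n,1]$,*
$$\mathrm P_n\Big(\max_{n\le k\le n+\Lambda_n}(|\eta_k|+|w_k|)>M\Big)\ge c(\alpha_nh)^q\quad\text{on }\{|g^\top\eta_n|\ge h\}.$$

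*Proof.* Let $\mathcal L$ be the span of the class $\mathcal I$ in Lemma 2(d), and let $\Pi$ be the orthogonal projection onto $\mathcal L$. Each feature lies in $\mathcal L$ or in $\mathcal L^\perp$, so $\Pi$ commutes with $H_n$. For a transition $\omega=(x,y)$ define
$$F_\omega(u,z)=-\theta xx^\top u+\Pi yx^\top z\qquad(u\in\mathcal L,\ z\in\mathbb R^p).$$
Then $\Pi u_{n+1}=F_{(x_n,y_n)}(\Pi u_n,\alpha_n\eta_n)$. For a word $\omega$ of two transitions, let $F_\omega$ be the composition in $u$, with the same $z$ in both steps. Define the seminorm
$$\Delta(u,z)=\max|F_\omega(u,z)-F_{\omega'}(u,z)|,$$
where the maximum runs over pairs of words of equal length $\ell\in\{1,2\}$.

*Choice of $g$.* Suppose $\Delta(u,z)=0$, and let $u^{(1)}$ and $u^{(2)}$ be the common one-step and two-step images. For every feature $x$,
$$u^{(2)}-u^{(1)}=-\theta xx^\top(u^{(1)}-u).$$
There are two linearly independent features, so the left side is zero. The features span $\mathbb R^p$, so $u^{(1)}=u$. Hence $(I+\theta xx^\top)u=\Pi yx^\top z$ for every transition.

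The set $\mathcal Z$ of those $z$ with $\Delta(u,z)=0$ for some $u$ is a subspace. If it were all of $\mathbb R^p$, the matrix $(I+\theta xx^\top)^{-1}\Pi yx^\top$ would be the same for all transitions. It would vanish on two different hyperplanes $x^\perp$, and so would be zero. This would give $\Pi A^\top=0$, contradicting the non-singularity of $A$.

We may therefore choose a unit vector $g\perp\mathcal Z$. The linear form $(u,z)\mapsto g^\top z$ vanishes on the kernel of $\Delta$. In finite dimensions this implies
$$\Delta(u,z)\ge c|g^\top z|.\tag{A.11}$$

*Coupling.* From here on, constants may depend on $M$, but not on $h$ or $K_0$. Fix a state at time $n$ with $|g^\top\eta_n|\ge h$. We may assume $|\eta_n|+|w_n|\le M$. By Eqn. (A.11), there are words $\omega,\omega'$ of length $\ell\le2$ and an index $i\in\mathcal I$ such that
$$\big|\phi_i^\top(F_\omega-F_{\omega'})(\Pi u_n,\alpha_n\eta_n)\big|\ge c\alpha_nh.$$
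Choose $R_0$ such that each transition occurs together with $|r_n|\le R_0$ with positive probability. Run two copies of the algorithm from the given state. Condition their first $\ell$ transitions to be $\omega$ and $\omega'$ respectively, with rewards bounded by $R_0$. From time $n'=n+\ell$ on, give both copies the same fresh samples.

Each conditioning event has probability at least $c$. It thus suffices to show that, with probability at least $c(\alpha_nh)^q$, one of the copies leaves $\{|\eta|+|w|\le M\}$ by time $n+\Lambda_n$.

Suppose neither leaves, and mark differences between the copies with a tilde. Up to time $n+\Lambda_n$ we then have $|\tilde u_{n'+k}|\le4M$ and $|\tilde\eta_{n'+k}|\le K\alpha_n(k+1)$. The second bound holds because the first $\ell$ rewards are bounded and the later ones cancel. In each copy we also have $|\alpha_{n+1}\eta_{n+1}-\alpha_n\eta_n|\le K\alpha_n^2$, since $\alpha_n-\alpha_{n+1}=O(\alpha_n^2)$.

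Put $Z_k=|x_{n'+k}^\top\tilde u_{n'+k}|$. If $x_{n'}=\phi_i$, these bounds and Eqn. (2) give
$$Z_0\ge c\alpha_nh-K\alpha_n^2,\qquad Z_{k+1}\ge\Theta(q)|x_{n'+k}^\top x_{n'+k+1}|Z_k-K\alpha_n^2(k+1).$$
With probability at least $ct^{-q}$, we have $x_{n'}=\phi_i$ and the event of Lemma 2(d) occurs for $x_{n'},x_{n'+1},\dots$. For the index $k$ given there, and for $K_0$ large,
$$Z_k\ge\mu_k\Big(Z_0-K\alpha_n^2\sum_{l=1}^kl/\mu_l\Big)\ge ct\alpha_nh,$$
provided that $k+2\le\Lambda_n$.

Take $t=K_3/(\alpha_nh)$, with $K_3\ge1$ so large that the right side exceeds $4M\max_j|\phi_j|$. Since $t\le K_3\alpha_n^{-2}$, the proviso holds for large $K_0$. This contradicts $|\tilde u_{n'+k}|\le4M$, so on this event one copy leaves. ∎

**Lemma 5.** *For each unit vector $g$ there is $c>0$ such that*
$$\mathrm P_{n-N}\big(|g^\top\eta_n|\ge c\alpha_n\sqrt N\big)\ge c\quad\text{for all large }n$$
*in each of the following cases.*

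*(a) $N\ge1$ is fixed. The constant $c$ does not depend on $N$.*

*(b) $N=\lfloor\delta\alpha_n^{-2s/(1+s)}\rfloor$, where $s\in(0,1]$, $\theta<\Theta(s)$, and $\delta>0$ is a sufficiently small constant.*

*Proof.* In both cases $N=o(n)$, so $\alpha_n\le\alpha_k\le2\alpha_n$ for $n-N\le k<n$. Keep the transitions in this window, and resample the rewards independently from their conditional laws. Call the new rewards $r_k'$ and the resulting iterate $\eta_n'$. Given $\mathcal F_{n-N}$, the vectors $\eta_n$ and $\eta_n'$ have the same law. By linearity,
$$\eta_n-\eta_n'=\sum_{k=n-N}^{n-1}\alpha_k(r_k-r_k')\xi_{k,n}.\tag{A.12}$$
Here $\xi_{k,j}$ is the $\eta$-component at time $j$ of the recursion with zero rewards, started at time $k+1$ from $\eta=x_k$ and $w=u=0$. It depends only on the transitions in the window.

We show that $\xi_{k,n}$ is close to $x_k$. Let
$$Z=\sum_{n-N\le l\le j<n}\theta^{j-l}\|H_j\cdots H_{l+1}\|,\qquad\bar\xi_k=\max_{k<j\le n}|\xi_{k,j}|.$$
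By Eqn. (2), the $w$-component of that recursion is at most $K\alpha_nZ\bar\xi_k$. The update of $\eta$ then gives
$$|\xi_{k,j}-x_k|\le\epsilon\,\bar\xi_k,\qquad\epsilon=KN\alpha_n(1+\alpha_nZ).$$
If $\epsilon\le1/2$, then $\bar\xi_k\le2|x_k|$, and so $|\xi_{k,n}-x_k|\le2\epsilon|x_k|$ for every $k$.

In case (a), $Z$ is bounded, so $\epsilon\to0$ uniformly. In case (b), subadditivity of $t\mapsto t^s$ and Lemma 2(a) give $\mathrm EZ^s\le KN$. Hence
$$\mathrm E\epsilon^s\le K\big((N\alpha_n)^s+N^{1+s}\alpha_n^{2s}\big)\le K(\delta^s+\delta^{1+s}).$$

Since $g^\top\Gamma g>0$, there is $\delta_0>0$ such that the event $\{|g^\top x_k|\ge\delta_0,\ |r_k-r_k'|\ge\delta_0\}$ has probability $p_0>0$. The fraction of indices in the window at which it occurs has mean $p_0$. It is therefore at least $p_0/2$ with probability at least $p_0/2$.

For large $n$ and small $\delta$, we have $\max_k|\xi_{k,n}-x_k|\le\delta_0/2$ outside an event of probability $p_0/4$. So, with probability at least $p_0/4$,
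$$\sum_k\alpha_k^2(r_k-r_k')^2(g^\top\xi_{k,n})^2\ge p_0\delta_0^4\alpha_n^2N/8.$$

Given the transitions and the values $|r_k-r_k'|$, the non-zero terms in Eqn. (A.12) have independent fair signs. The fourth moment of such a sum is at most three times its squared variance. By the Paley–Zygmund inequality, $|g^\top(\eta_n-\eta_n')|^2$ is at least a quarter of the last displayed sum with conditional probability at least $3/16$. The claim follows from
$$\mathrm P_{n-N}(|g^\top\eta_n|\ge t)\ge\tfrac12\,\mathrm P_{n-N}\big(|g^\top(\eta_n-\eta_n')|\ge2t\big).\qquad∎$$
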